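# SHARP CONSTANTS FOR SURE COVERAGE BY THE SCREENING AND RANKING ALGORITHM

Claude

*Autonomous unpublished manuscript*

*Abstract:* A step function with jumps of size at least $\delta$, at least $L$ apart, is observed at $n$ points in standard normal noise. The Screening and Ranking algorithm (SaRa) estimates the change points by the large local maxima of a moving sum. Its published sure coverage theorem asserts that it recovers all of them when $\delta^2L>32\log n$. We show that this assertion is false, even when all jumps have the same size, and we find the sharp constants when $L\to\infty$ and $L=n^{o(1)}$. For the default, equally weighted SaRa with the best bandwidth and threshold, the constant is $66-12\sqrt6\approx36.6$ for jumps of equal size and $44$ for unrestricted jumps. An explicit formula covers every bound on the ratio of jump sizes. Below the constant, a single signal defeats all bandwidths and thresholds at once. For unrestricted jumps and bandwidths at most $L$, tuning the radius that defines a local maximum lowers $44$ to $40$ and no further. In the same setting, the default constant for at most $n^\beta$ change points is $8(1+\sqrt\beta)^2+12\beta$.

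*Key words and phrases:* Change-point detection, large deviations, lower bound, moving sum, screening and ranking algorithm, sure coverage.

## 1. Introduction

Many fast methods for segmenting a long sequence have two steps. They compare the data to the left and right of each position, and then keep the positions where the contrast is both large and locally maximal. The second step is called non-maximum suppression in edge detection (Canny (1986)). In the literature on moving sums it is called the $\eta$-criterion (Cho and Kirch (2022), Kirch and Klein (2023)). This paper determines how much signal strength that step costs.

We work with the normal mean model
$$Y_j=\theta_j+\varepsilon_j,\qquad \varepsilon_j\overset{i.i.d.}{\sim}\mathcal N(0,1),\qquad j=1,\dots,n. \tag{1.1}$$
The mean changes at $0<\tau_1<\dots<\tau_J<n$, with jumps $d_i=\theta_{\tau_i+1}-\theta_{\tau_i}$. All $J+1$ segments have length at least $L$, and $|d_i|\ge\delta$ for all $i$. The signal strength is $S^2=\delta^2L$.

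The Screening and Ranking algorithm (SaRa) of Niu and Zhang (2012) is a two-step method of this kind, designed for DNA copy number data. Their Theorem 1 and Theorem 2 of Hao, Niu, and Zhang (2013) state a sure coverage property under the condition
$$S^2>32\log n. \tag{1.2}$$
The property is that, with probability tending to one, a suitably tuned SaRa finds the right number of change points and places each within one bandwidth of the truth. The condition is repeated in the survey of Niu, Hao, and Zhang (2016). In their Remark 4, Hao, Niu, and Zhang anticipate that the constant cannot be reduced by much.

Lower bounds that apply to all estimators do not settle this question. Arias-Castro, Donoho, and Huo (2005) obtained the threshold $2\log n$ for detecting one segment. Frick, Munk, and Sieling (2014), Wang, Yu, and Rinaldo (2020), and Verzelen et al. (2023) determined the order of the threshold for multiple changes. Jang and Walther (2024) found the sharp constant for simultaneous detection by confidence intervals, which for equally spaced changes corresponds to $S^2=16\log(n/L)$. All of these lower bounds lie below (1.2). The theory of moving sums (Eichinger and Kirch (2018), Cho and Kirch (2022), Kirch and Klein (2023)) provides consistency and localization rates. To our knowledge, it gives no sharp constant for the local maximum rule.

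Our first result is that (1.2) is not sufficient. If the jump sizes lie between $\delta$ and $\rho\delta$, and $L\to\infty$ with $L=n^{o(1)}$, the exact constant for the default SaRa is
$$c^*(\rho)=62+\frac{4-6\sqrt{(3\rho+2)^2-1}}{\rho}.$$
It runs from $66-12\sqrt6$ at $\rho=1$ to $44$ at $\rho=\infty$. For $\rho=1$ the counterexample is a flat stretch followed by a square wave. The lower bound holds for all bandwidths and thresholds simultaneously, so choosing them from the data does not help. The particular tuning named in the published theorems needs a larger constant still, of about $24\rho+18$.

Our second result concerns what can be gained, for unrestricted jumps, by changing the radius in the definition of a local maximum or by limiting the number of change points. We obtain three separate requirements, on the bandwidth, the radius and the spacing. They show that no radius gives a constant below $40$ in general. They also show that $32$ can be improved substantially when there are few change points.

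Section 2 recalls the algorithm and explains how it loses a change point. Section 3 states the results, including a modification for which (1.2) is valid. Section 4 is a short discussion, and the Appendix contains the proofs.

## 2. Masking in the Screening and Ranking Algorithm

### 2.1. The algorithm and the coverage event

For an integer bandwidth $h\ge1$ and $h\le j\le n-h$, put
$$D_h(j)=\frac1h\Big(\sum_{k=j+1}^{j+h}Y_k-\sum_{k=j-h+1}^{j}Y_k\Big).$$
Given an integer radius $h'\ge1$, call $j$ an $h'$-*local maximizer* if $|D_h(j)|\ge|D_h(k)|$ for every admissible $k$ with $|k-j|<h'$. The SaRa reports the $h'$-local maximizers at which $|D_h|>\lambda$. We denote them by $\hat\tau_1<\dots<\hat\tau_{\hat J}$. The *default* SaRa has $h'=h$. Sure coverage means that the event
$$\mathcal C=\{\hat J=J\}\cap\bigcap_i\{|\hat\tau_i-\tau_i|<h\}$$
has probability tending to one.

For $1\le\rho\le\infty$, let $\Theta(L,\delta,\rho)$ be the set of mean vectors whose segments have length at least $L$ and whose jumps satisfy $\delta\le|d_i|\le\rho\delta$. The ratio $\rho$ is fixed, while $L$ and $\delta$ may depend on $n$. The natural unit of length is $\ell=\delta^{-2}\log n$. Our lower bounds concern the regime
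$$L\to\infty,\qquad \log L=o(\log n),\qquad \frac{S^2}{\log n}=\frac L\ell\to c\in(0,\infty). \tag{2.1}$$
This includes the basic case in which $\delta$ is fixed and $L$ is proportional to $\log n$.

Given a class of signals and a family of tunings, we call $c^\dagger$ the *critical constant* if the following holds under (2.1). When $c>c^\dagger$, some sequence of tunings gives $\inf_{\boldsymbol\theta}\mathbf P(\mathcal C)\to1$. When $c<c^\dagger$, every sequence gives $\inf_{\boldsymbol\theta}\mathbf P(\mathcal C)\to0$.

### 2.2. How a change point is lost

Write $I_i=(\tau_i-h,\tau_i+h)$. The published argument takes $h=h'=L/2$ and $\lambda=\delta/2$. It shows that the screening event
$$\mathcal E=\Big\{|D_h(\tau_i)|>\lambda\text{ for all }i\Big\}\cap\Big\{|D_h(j)|\le\lambda\text{ for all }j\notin\textstyle\bigcup_iI_i\Big\}$$
is likely, and this part is correct. It then uses the inclusion $\mathcal E\subset\mathcal C$, stated as Lemma A.1 in Hao, Niu, and Zhang (2013). That inclusion fails.

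The reason is that noise moves the peak of $|D_h|$ in $I_i$ to some $\tau_i+x$, say with $x>0$. The neighborhood of the peak then reaches into $I_{i+1}$, where $|D_h|$ rises toward the next change point. If it rises above the peak, the peak is not a local maximizer. We say that $\tau_i$ is *masked*.

The constant $44$ can be read off informally. Screening requires $h>16\ell$. A displacement of size $x$ has probability about $e^{-\delta^2x/12}$, so among $n^{1-o(1)}$ change points some peak moves by nearly $12\ell$. Keeping its neighborhood clear of a large adjacent jump requires
$$L>h+h'+12\ell>(16+16+12)\ell.$$
When the adjacent jump is bounded, some overlap is harmless. The noise must then both move the peak and lift the adjacent slope above it, and $c^*(\rho)$ comes from the most likely way of doing both.

## 3. Sharp Constants for Sure Coverage

### 3.1. The default algorithm

For $\rho<\infty$, let $\gamma$ be the smaller root of
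$$(1+2\gamma)^2=12(\rho+1)\gamma, \tag{3.1}$$
so that $2\gamma=3\rho+2-\sqrt{(3\rho+2)^2-1}$ and $0<\gamma<1/19$. Then
$$c^*(\rho)=44-\frac{8-12\gamma}{\rho},\qquad\text{and we set}\qquad c^*(\infty)=44,\qquad c_0(\rho)=\frac{2}{\gamma(1-\gamma)}.$$

The lower bounds use the following signal $\boldsymbol\theta^*\in\Theta(L,\delta,\rho)$. It starts at zero and has $J=\lfloor n/(2L)\rfloor-1$ change points, with
$$\tau_i=\lceil n/2\rceil+(i-1)L,\qquad d_i=\delta\ \ (i\text{ odd}),\qquad d_i=-\rho\delta\ \ (i\text{ even}).$$
Throughout, $C$ denotes an absolute constant whose value may change.

**Theorem 1.** *Consider the default SaRa in model* (1.1).

(a) *Let $1\le\rho\le\infty$. Take $\lambda=\delta/2$ and $h=\lfloor16L/c^*(\rho)\rfloor$, and suppose $h\ge4$. For every $\boldsymbol\theta\in\Theta(L,\delta,\rho)$,*
$$\mathbf P(\mathcal C)\ge1-C\exp\Big\{\log n-\frac{\delta^2h}{16}+C\delta\sqrt h\Big\}.$$
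*The right side tends to one if $L\to\infty$ and $\liminf S^2/\log n>c^*(\rho)$.*

(b) *Let $1\le\rho<\infty$, assume* (2.1) *with $32<c<c^*(\rho)$, and let $\boldsymbol\theta=\boldsymbol\theta^*$. With probability tending to one, the following holds for all $h\ge1$ and $\lambda\ge0$ simultaneously: $\mathcal C$ fails, and either $\hat J<J$ or $\hat\tau_1\le n/4$.*

*Hence $c^*(\rho)$ is the critical constant of the default SaRa on $\Theta(L,\delta,\rho)$, for $1\le\rho\le\infty$.*

**Remark 1.** Since $\tau_1\ge n/2$, the failure in (b) does not depend on the tolerance $h$ in the definition of $\mathcal C$. Each tuning reports too few change points, or reports one far from all true changes. In particular, $\mathbf P(\hat J=J)\to1$ and $\delta^2(\hat\tau_1-\tau_1)=O_P(1)$ cannot both hold, although (1.2) is satisfied. Cutting the ranked list of local maximizers by an information criterion amounts to a random choice of $\lambda$, so it is covered too.

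**Remark 2.** The localization rate of Hao, Niu, and Zhang (2013) remains valid above the corrected constant. The proof of (a) produces an event $\mathcal C'\subset\mathcal C$ that obeys the same probability bound and satisfies $\mathbf P(\mathcal C'\cap\{|\hat\tau_i-\tau_i|\ge k\})\le2e^{-\delta^2k/12}$ for all $i$ and $k\ge1$.

For unrestricted jumps, Theorem 1 uses the bandwidth $4L/11$. The bandwidth $L/2$ can be much worse.

**Theorem 2.** *Let $1\le\rho<\infty$ and assume* (2.1) *with $L$ even. Take $h=h'=L/2$ and $\lambda=\delta/2$. If $c>c_0(\rho)$, then $\mathbf P(\mathcal C)\to1$ uniformly over $\Theta(L,\delta,\rho)$. If $32<c<c_0(\rho)$ and $\boldsymbol\theta=\boldsymbol\theta^*$, then $\mathbf P(\hat J<J)\to1$.*

Since $c_0(\rho)=24\rho+18+O(1/\rho)$, no constant suffices for this tuning when the jumps are unrestricted. Table 1 lists some values.

Table 1. Critical constants of the default SaRa, rounded to two decimals.

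| $\rho$ | 1 | 2 | 3 | 10 | $\infty$ |
|---|---|---|---|---|---|
| Best tuning, $c^*(\rho)$ | 36.61 | 40.19 | 41.42 | 43.21 | 44 |
| $h=L/2$ and $\lambda=\delta/2$, $c_0(\rho)$ | 41.70 | 65.81 | 89.86 | 257.95 | $\infty$ |

### 3.2. Other radii and fewer change points

A smaller radius reduces masking, but it allows one change point to be reported twice. For $0<\beta\le1$, let $\Theta_\beta$ consist of the signals in $\Theta(L,\delta,\infty)$ with $J\le n^\beta$. Put $a_\beta=4(1+\sqrt\beta)^2$, and consider the conditions
$$h\ge(a_\beta+\xi)\ell,\qquad h'\ge(12\beta+\xi)\ell,\qquad L-h-h'\ge(12\beta+\xi)\ell. \tag{3.2}$$
The first is the usual balance between false alarms and misses, and has the same form as the detection condition of Jang and Walther (2024). The other two come from the local maximum rule.

**Theorem 3.** *Fix $0<\beta\le1$ and assume* (2.1).

(a) *If $2h\le L$, $\lambda=\delta/(1+\sqrt\beta)$, and* (3.2) *holds for a fixed $\xi>0$, then $\mathbf P(\mathcal C)\to1$ uniformly over $\Theta_\beta$.*

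(b) *There is a sequence of signals in $\Theta_\beta$ such that, for each fixed $\xi<0$, the following holds with probability tending to one. Every triple $(h,h',\lambda)$ with $h\le L$ for which $\mathcal C$ occurs satisfies* (3.2).

**Corollary 1.** *On $\Theta_\beta$, with bandwidths $h\le L$, the critical constant is*

1. *$8(1+\sqrt\beta)^2+12\beta$ if $h'=h$;*
2. *$12(1+\sqrt\beta)^2+12\beta$ if $h'=2h$;*
3. *$4(1+\sqrt\beta)^2+24\beta$ if $h'$ is chosen freely and $\beta\ge1/2$.*

**Remark 3.** For $\beta=1$ these constants are $44$, $60$ and $40$. The radius $2h$ is the one used in the false discovery rate procedure of Hao, Niu, and Zhang (2013). The default constant is below $32$ exactly when $\beta<(\sqrt{34}-2)^2/25\approx0.587$, and it tends to $8$ as $\beta\downarrow0$.

### 3.3. Beyond normality

Masking needs neither normal noise nor many change points.

**Proposition 1.** *Let the errors be i.i.d. with a fixed symmetric density. Let $n=4L$ with $L$ even, and let $\delta\to0$. There is a sequence $H=H_n\geq\delta$ such that, for the signal with jumps $H,\delta,H$ at $L,2L,3L$, the SaRa with $h=h'=L/2$ has $\mathbf P(\mathcal C)\to0$ for any choice of $\lambda$.*

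With $\delta=1/\log n$, this contradicts the probability bounds for $h=L/2$ in both Theorems 2 and 3 of Hao, Niu, and Zhang (2013). Those bounds were derived for $\mathbf P(\mathcal E)$. They can be retained by replacing the local maximum rule with a left-to-right sweep. Restarting after an alarm is a familiar device; see, for example, Fang, Li, and Siegmund (2020).

Let $\tilde\tau_1$ be the first $j$ with $|D_h(j)|>\lambda$. Let $\tilde\tau_{i+1}$ be the first such $j\ge\tilde\tau_i+2h$, and stop when there is none. This takes $O(n)$ operations.

**Proposition 2.** *If $2h\le L$, then on $\mathcal E$ the sweep returns exactly $J$ points, and $\tau_i-h<\tilde\tau_i\le\tau_i$ for all $i$. This holds for any noise distribution. In model* (1.1) *with $L$ even, $h=L/2$ and $\lambda=\delta/2$, we have $\mathbf P(\mathcal E^c)\le2n\{1-\Phi(S/4)\}$, which tends to zero under* (1.2).

## 4. Discussion

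The constant $32$ suffices for the screening step of the SaRa, but the local maximum rule raises the requirement to $c^*(\rho)$. The sweep uses the same statistic and succeeds under (1.2). The excess is therefore caused by the selection rule and is not a limit of the statistical problem.

Our lower bounds concern equal weights, a single bandwidth and the local maximum rule of Section 2.1. They do not cover smooth weights, greedy deletion of neighborhoods, or the pooling of several bandwidths. We have also not determined the best free radius when $\rho<\infty$ or $\beta<1/2$.

## Appendix. Proofs

Let $w_j$ be the vector equal to $-1$ on $(j-h,j]$, to $+1$ on $(j,j+h]$, and to zero elsewhere. Write $T(j)=hD_h(j)=\langle w_j,Y\rangle$ and $Z(j)=\langle w_j,\varepsilon\rangle$. Then
$$\mathrm ET(j)=\sum_id_i\,(h-|j-\tau_i|)_+,$$
and $\operatorname{Cov}(T(j),T(j+t))=\langle w_j,w_{j+t}\rangle=R(t)$, where
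$$R(t)=\begin{cases}2h-3|t|,&|t|\le h,\\ |t|-2h,&h\le|t|\le2h,\\0,&|t|\ge2h.\end{cases}$$
Almost surely the values $|T(j)|$ are distinct, so two $h'$-local maximizers are at least $h'$ apart. When working near one change point, we move it to the origin and, by symmetry, take its jump to be positive.

Define
$$\kappa(h,L)=\gamma(1-\gamma)h+\gamma\rho(L-2h)\quad(\rho<\infty),\qquad \kappa(h,L)=\frac{L-2h}{12}\quad(\rho=\infty).$$
This linear function decreases in $h$ and increases in $L$. For $\rho<\infty$ we have $\kappa(16,c^*(\rho))=(12\rho+8)\gamma-4\gamma^2$. By (3.1), and directly when $\rho=\infty$,
$$\kappa(16,c^*(\rho))=1. \tag{A.1}$$

### A.1. Upper bounds

**Lemma A.1.** *Consider a finite family of statistics $F=\sum_{k=1}^3\alpha_kT(j_k)$ with $|\alpha_k|\le\delta$ and $|j_k|\le2h$. Suppose that each member satisfies*
$$\Psi(F):=\delta^{-2}\{\mathrm EF+\tfrac12\operatorname{Var}F\}\le-\nu.$$
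*Then $\mathbf P(\max F\ge0)\le\exp\{-\delta^2\nu+120\,\delta\sqrt h\}$.*

*Proof.* We may assume $K=\delta^2\nu>0$. Put $X_F=(F-\mathrm EF)/(K+\frac12\operatorname{Var}F)$. Then $F\ge0$ implies $X_F\ge1$, and $\operatorname{Var}X_F\le1/(2K)$.

Each $Z(j)$ with $|j|\le2h$ is a second difference of the partial sums of at most $6h$ errors. Doob's inequality therefore gives $\mathrm E\max_{|j|\le2h}|Z(j)|\le8\sqrt{6h}\le20\sqrt h$. Hence $m_0=\mathrm E\max X_F\le60\delta\sqrt h/K$. If $m_0\ge1$, the claim is trivial.

Otherwise we use the Borell–TIS inequality (Adler and Taylor (2007), Theorem 2.1.1). It states that the maximum of a centered Gaussian family with variances at most $\sigma^2$ exceeds its mean by $z>0$ with probability at most $e^{-z^2/(2\sigma^2)}$. This gives the bound $e^{-K(1-m_0)^2}\le e^{-K+2Km_0}$. ∎

**Lemma A.2.** *Let $0<\lambda<\delta$, $2h\le L$ and $G=L-h-h'\ge0$. For $\boldsymbol\theta\in\Theta(L,\delta,\infty)$,*
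$$\mathbf P(\mathcal C^c)\le2ne^{-h\lambda^2/4}+Je^{-h(\delta-\lambda)^2/4}+CJe^{C\delta\sqrt h}\big(e^{-\delta^2\nu_1}+e^{-\delta^2\nu_2}\big),$$
*where $\nu_1=\min\{(h'-1)/12,\,4h/49\}$ and $\nu_2=G/12$. If $h'=h$ and $\boldsymbol\theta\in\Theta(L,\delta,\rho)$, the bound holds with $\nu_2=\kappa(h,L)$.*

*Proof.* Outside an event whose probability is bounded by the first two terms, we have $\max_j|Z(j)|\le h\lambda$ and $\operatorname{sign}(d_i)T(\tau_i)>h\lambda$ for all $i$. Assume these inequalities. Any $j$ with $|T(j)|>h\lambda$ then lies in one of the disjoint intervals $I_i$, and $T(j)$ has the sign of $d_i$. It remains to show that each $I_i$ contains exactly one reported point. Fix $i$, with $\tau_i=0$ and $d_i>0$.

*Two reported points.* Suppose that $t_1<t_2$ in $I_i$ are both reported, so that $p=t_2-t_1\ge h'$. If $t_2\ge h'-1$, then $F=\delta\{T(t_2)-T(t_2-h'+1)\}/6$ is nonnegative, and $\Psi(F)\le-(h'-1)/12$. The case $t_1\le-(h'-1)$ is symmetric.

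In the remaining case $t_1<0<t_2$, and the origin belongs to the neighborhoods of both points. Thus $F_0=T(t_1)+T(t_2)-2T(0)\ge0$. We have $\mathrm EF_0\le-\delta p$ and $\operatorname{Var}F_0=12p-4h+2R(p)$. For $p\le h$ the variance is $6p$, so $\Psi(\delta F_0/6)\le-p/12$. For $p\ge h$ the variance is $14p-8h$, so
$$\Psi(\delta F_0/7)\le-\frac p7+\frac{7p-4h}{49}=-\frac{4h}{49}. \tag{A.2}$$
Lemma A.1 now gives the term containing $\nu_1$.

*No reported point.* Let $x$ maximize $T$ on $I_i$. Then $U=T(x)-T(0)\ge0$ and $T(x)>h\lambda$, and $x$ also maximizes $|T|$ on $I_i$. If $x$ is not reported, there is a $y$ with $|y-x|<h'$ and $|T(y)|>T(x)$. This $y$ lies in another interval $I_{i'}$, and by symmetry we take $i'>i$. Then $y>L-h$, so $x>G$ and $\Psi(\delta U/6)\le-x/12\le-G/12$. Lemma A.1 gives the first assertion.

Now let $h'=h$ and $\rho<\infty$. Then $i'=i+1$, and $y=x+h-v$ with $0<v<x$. Put $\zeta=\operatorname{sign}(d_{i+1})$ and $V=\zeta T(y)-T(x)$, so that $V\ge0$. For fixed $x$ and $v$,
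$$\mathrm EU\le-\delta x,\qquad \mathrm EV\le\delta\{\rho(x-v-G)-(h-x)\},$$
$$\operatorname{Var}U=6x,\qquad\operatorname{Var}V=4h+2\zeta(h-3v),\qquad\operatorname{Cov}(U,V)=\zeta(4v-x)-3x.$$

If $\zeta=-1$, take $F=\delta(\alpha U+\gamma V)$ with $\alpha=(1+2\gamma)/6$. Collecting terms,
$$\Psi(F)\le-\gamma(1-\gamma)h-\gamma\rho G+x\Big\{\gamma(\rho+1)-\frac{(1+2\gamma)^2}{12}\Big\}+v\gamma(3\gamma-4\alpha-\rho).$$
The coefficient of $x$ vanishes by (3.1), and that of $v$ is negative. Hence $\Psi(F)\le-\kappa(h,L)$.

If $\zeta=1$, take $F=\delta(\alpha_1U+\gamma_1V)$ with $\gamma_1=\gamma/(1-3\gamma)$ and $\alpha_1=(1+4\gamma_1)/6$. Then
$$\Psi(F)\le-\gamma_1(1-3\gamma_1)h-\gamma_1\rho G+x\Big\{\gamma_1(\rho+1)-\frac{(1+4\gamma_1)^2}{12}\Big\}+v\gamma_1\Big(\frac{2-\gamma_1}3-\rho\Big).$$
The coefficient of $v$ is negative. The coefficient of $x$ is at most zero, because
$$\frac{(1+4\gamma_1)^2}{\gamma_1}=\frac{(1+\gamma)^2}{\gamma(1-3\gamma)}\ge\frac{(1+2\gamma)^2}{\gamma}=12(\rho+1).$$
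Also $\gamma_1\ge\gamma$, and $\gamma_1(1-3\gamma_1)=\gamma(1-6\gamma)/(1-3\gamma)^2\ge\gamma(1-\gamma)$ because $\gamma\le1/15$. So again $\Psi(F)\le-\kappa(h,L)$.

In both cases $F\ge0$. Apply Lemma A.1 to the family indexed by $(x,v)$, and sum over $i$ and the two sides. ∎

**Proof of the upper bounds in Theorems 1–3.** In Theorem 1(a), $L\ge c^*(\rho)h/16$, so $\kappa(h,L)\ge h/16$ by (A.1). Also $\nu_1\ge h/16$ because $h\ge4$. Lemma A.2 gives the stated inequality. If $L\to\infty$ and $\liminf S^2/\log n>c^*(\rho)$, then $\liminf\delta^2h/\log n>16$, and the bound tends to one.

Under (2.1), $\delta^2=o(\log n)$ and $e^{C\delta\sqrt h}=n^{o(1)}$. In Theorem 2 with $c>c_0(\rho)>32$, we have $h/\ell\to c/2>16$ and $\kappa(h,L)/\ell\to c/c_0(\rho)>1$. So every term in Lemma A.2 tends to zero.

In Theorem 3(a), the first condition in (3.2) makes the first two terms tend to zero. Since $a_\beta\ge16\beta$, the three conditions also give $\liminf\nu_k/\ell>\beta$ for $k=1,2$, which handles the last term. ∎

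For Remark 2, let $\mathcal C'$ be the event left after the exclusions in Lemma A.2. On it, $\hat\tau_i$ maximizes $T$ over $I_i$. As observed by Hao, Niu, and Zhang (2013), $T(x)-T(0)$ for $0\le x\le h$ is a random walk with $\mathcal N(-d_i,6)$ steps. Therefore $\exp[\delta\{T(x)-T(0)\}/6]$ is a supermartingale whose mean at $x=k$ is at most $e^{-\delta^2k/12}$. The maximal inequality, applied on each side of the origin, proves the remark.

### A.2. Rare noise patterns

Assume (2.1) and $h\le3L$. A *window* is an interval of $20L$ observations, indexed by $(-10L,10L]$ relative to its center. We say that a window *matches* a vector $g$ if
$$\Big|\sum_{j\in A}(\varepsilon_j-g_j)\Big|\le3\sqrt{|A|\log L}$$
for every subinterval $A$. In such a window, uniformly for $|j|\le7L$,
$$T(j)=\mathrm ET(j)+\langle g,w_j\rangle+o\big(\sqrt{h\log n}\big). \tag{A.3}$$
An event has *overwhelming probability* if its complement has probability $O(n^{-K})$ for every $K$.

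**Lemma A.3.** *Fix $n^{\beta+o(1)}$ disjoint windows and deterministic vectors $g=g_n$ with $\|g\|^2/(2\log n)\to k<\beta$. For each $0<\eta<\beta-k$, with overwhelming probability at least $n^{\beta-k-\eta}$ of the windows match $g$.*

*Proof.* Let $B$ be the set of noise vectors on one window that match zero. It is symmetric, and $\mathbf P(\varepsilon\notin B)\le2(20L)^2L^{-9/2}\to0$. By the usual Gaussian change of measure,
$$\mathbf P(\varepsilon-g\in B)=e^{-\|g\|^2/2}\,\mathrm E\big[\mathbf 1_B(\varepsilon)\cosh\langle g,\varepsilon\rangle\big]\ge n^{-k-o(1)}.$$
The number of matching windows is binomial with mean at least $n^{\beta-k-o(1)}$. The Chernoff bound completes the proof. ∎

We call $k$ the *cost* of $g$. For $0<\eta<1$, put
$$u=2\sqrt{(1-\eta)h\log n}.$$

**Lemma A.4.** *Let $h,h'\le3L$, and let $\boldsymbol\theta$ be constant on $[1,n/2]$. With overwhelming probability there is an $h'$-local maximizer $j\le n/4$ with $|T(j)|>u$.*

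*Proof.* Apply Lemma A.3 to $n^{1-o(1)}$ windows inside $[1,n/4]$, with $g=\mu w_0$, where $\mu>0$ and $\mu^2h=(1-\eta/2)\log n$. In a matching window, $T(0)\sim2\mu h$, so $T(0)>u$ for large $n$. For $h\le|j|\le6L$ we have $|T(j)|\le(1+o(1))\mu h$. The maximizer of $|T|$ on $[-6L,6L]$ therefore lies in $(-h,h)$, and it is an $h'$-local maximizer. ∎

Suppose now that $h/\ell\to a>0$ and $h'/\ell\to b$. Let $r$ be the function $R$ with $h$ replaced by $a$. Let $m(t)$ be the limit of $\mathrm ET(\lfloor t\ell\rfloor)/(\delta\ell)$, on a range within $|t|\le6c$ where this converges uniformly. Take a finite sum $g=\delta\sum_j\mu_jw_{\lfloor x_j\ell\rfloor}$. By (A.3), in matching windows $T(\lfloor t\ell\rfloor)/(\delta\ell)$ converges uniformly to the *profile*
$$f(t)=m(t)+\sum_j\mu_jr(t-x_j),\qquad\text{at cost}\qquad k=\tfrac12\sum_{i,j}\mu_i\mu_jr(x_i-x_j).$$

For $b>0$, say that $t$ is *dominated* if $|f(t')|>|f(t)|$ for some $t'$ with $|t'-t|\le b$. By continuity, $t'$ can then be chosen with $|t'-t|<b$. A limit point of rescaled $h'$-local maximizers thus cannot be dominated. Compactness gives the following principle.

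> **(P)** If every point of a compact interval $A$ is dominated, then for large $n$ no matching window has an $h'$-local maximizer $j$ with $j/\ell$ in a fixed small neighborhood of $A$.

Every point in the interior of an interval on which $f$ is strictly monotone is dominated.

For $0<x<a$, we shall often use $\phi(t)=r(t-x)-r(t)$. Its slope is zero outside the following intervals.

| Interval | $(-2a,x-2a)$ | $(-a,x-a)$ | $(0,x)$ | $(a,a+x)$ | $(2a,2a+x)$ |
|---|---|---|---|---|---|
| Slope of $\phi$ | $1$ | $-4$ | $6$ | $-4$ | $1$ |

In particular $\phi(-a)=x$, $\phi(x)=3x$, $\phi(a+x)=-x$, and $|\phi|\le3x$. The profile $m+\alpha\phi$ costs $3\alpha^2x$.

### A.3. Lower bounds for the default algorithm

Let $\boldsymbol\theta=\boldsymbol\theta^*$ and $h'=h$. There are $n^{1-o(1)}$ disjoint windows that lie inside $[\tau_1,\tau_J]$ and are centered at jumps equal to $+\delta$. If $0<a\le c$, then in each of them
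$$m(t)=(a-|t|)_+-\rho\,(a-c+|t|)_+,\qquad|t|\le c.$$

**Lemma A.5.** *Suppose that either $32<c<c^*(\rho)$ and $16\le a\le c$, or $32<c<c_0(\rho)$ and $a=c/2$. There is a profile of cost less than one for which every $t$ with $|t|\le\min(a,c/2)$ is dominated.*

*Proof. Case 1: $16\le a\le c/2$.* Put $\Delta=c-2a$. Under either hypothesis, $0\le\Delta<12$ and $\kappa(a,c)<1$; for the first hypothesis this uses (A.1). Consider
$$f(t)=m(t)+\alpha\phi(t)-\gamma\{r(t-x)+r(t-x-a)\},\qquad \Delta<x<a.$$
Its cost is $k=(3\alpha^2-2\alpha\gamma)x+\gamma^2a$. Direct evaluation gives
$$f(-a)=\alpha x+\gamma(a-x),\qquad f(x)=a-x+3\alpha x-\gamma a,$$
$$f(a)=3\alpha x-\gamma a,\qquad f(x+a)=-\rho(x-\Delta)-\alpha x-\gamma a.$$
On the intervals $[-a,x-a]$, $[x-a,0]$, $[0,x]$ and $[x,a]$, the slopes of $f$ are, in order,
$$1-4\alpha+\gamma,\qquad1-2\gamma,\qquad6\alpha-1-2\gamma,\qquad-1. \tag{A.4}$$
Moreover,
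$$|f(x+a)|-f(x)=(\rho+1-2\alpha)x-(1-2\gamma)a-\rho\Delta. \tag{A.5}$$

Let $\alpha_0=(1+2\gamma)/6$, and let $x_0$ be the zero of the right side of (A.5) at $\alpha=\alpha_0$. By (3.1),
$$\gamma(\rho+1-2\alpha_0)=\frac{1-4\gamma^2}{12}=3\alpha_0^2-2\alpha_0\gamma.$$
It follows that
$$x_0=\frac{12\gamma\{(1-2\gamma)a+\rho\Delta\}}{1-4\gamma^2}\le\frac{12\kappa(a,c)}{1-4\gamma^2}<13<a.$$
Also $x_0>\Delta$, because $(1-2\gamma)a>(1-2\alpha_0)\Delta$. The cost at $(\alpha_0,x_0)$ is
$$\gamma\{(1-2\gamma)a+\rho\Delta\}+\gamma^2a=\kappa(a,c)<1.$$

Take $x$ slightly above $x_0$, and then $\alpha$ slightly above $\alpha_0$. The cost stays below one, (A.5) is positive, and the first three slopes in (A.4) are positive. Thus $f$ is positive and strictly increasing on $[-a,x]$, so the points of $[-a,x)$ are dominated. On $[x,a]$ the function decreases, and $f(a)+f(x)=(1-2\gamma)a+(6\alpha-1)x>0$. So the points of $(x,a]$ are dominated by $x$. Finally, $x$ is dominated by $x+a$.

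*Case 2: $c/2<a<c$.* Take $f=m+\alpha\phi$ with $0<x<c-a$ and $1/6<\alpha<1/4$. The slope of $m$ is at least $1$ on $[-c,0]$, equals $-1$ on $[0,x]$, and is at most $-1$ on $[x,c]$. Since $c<2a$, the slopes of $\phi$ show that $f$ increases strictly on $[-c,x]$ and decreases strictly on $[x,c]$. Every point of $(-c,c)$ other than $x$ is therefore dominated. At $x$ we have $f(x)>0$ and
$$|f(x+a)|-f(x)=(\rho+1-2\alpha)x+\rho(2a-c)-a\ge(\rho+1-2\alpha)x-(c-a).$$
Take $x$ slightly above $x_0=(c-a)/(\rho+2/3)$, and then $\alpha$ slightly above $1/6$. Then $x$ is dominated too. The cost is arbitrarily close to $x_0/12<c/(24\rho+16)$. This is below one, because $c<c^*(\rho)<44-7/\rho<24\rho+16$.

*Case 3: $a=c$.* Take $f=m-r/10$, at cost $c/100<1$. It is strictly monotone on $[-c,0]$ and on $[0,c]$. The origin is dominated because $|f(c)|\ge0.9c$ and $f(0)=0.8c$. ∎

**Lemma A.6.** *Let $h=h_n<3L$ and $h/\ell\to a$. Suppose that either $32<c<c^*(\rho)$, or $32<c<c_0(\rho)$ and $h=L/2$. For all sufficiently small $\eta>0$, with probability $1-O(n^{-\eta/2})$ we have $\hat J<J$ for every $\lambda\ge u/h$.*

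*Proof.* As $\hat J$ is nonincreasing in $\lambda$, take $\lambda=u/h$. Note that $J=n^{1-o(1)}$.

If $a=0$, then $\max_j|\mathrm ET(j)|\le\rho\delta h=o(u)$. Hence $\mathrm E\hat J\le n^{\eta+o(1)}$, and Markov's inequality gives the claim. Assume from now on that $a>0$.

Let $N_0$ be the number of $j$ with $|Z(j)|>u$. Since $\mathrm EN_0\le2n^\eta$, we have $N_0\le n^{2\eta}$ with probability at least $1-2n^{-\eta}$. Call a reported point $j$ *regular* if $|Z(j)|\le u$. At a regular point, $\mathrm ET(j)$ is nonzero and has the sign of $T(j)$.

Suppose that $h>L$. Regular points lie in $(\tau_1-h,\tau_J+h)$ and are at least $h\ge L+1$ apart. Hence $\hat J\le N_0+JL/(L+1)+3$. This is less than $J$ for small $\eta$ and large $n$, because $J/(L+1)=n^{1-o(1)}$.

Suppose instead that $h\le L$. Every regular point belongs to one of the sets
$$K_i=\{j\in I_i:\ d_i\,\mathrm ET(j)>0\},$$
and each $K_i$ contains at most two reported points. Let $N_1$ count the sets with no regular point, and let $N_2$ count those with two. Then
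$$\hat J\le J+N_0-N_1+N_2. \tag{A.6}$$

We first bound $N_2$. Normalize so that $\tau_i=0$ and $d_i>0$. Two regular points of $K_i$ satisfy $t_1<0<t_2$, $t_2-t_1\ge h$, and $T(t_1)+T(t_2)-2T(0)\ge0$. The adjacent jumps have the opposite sign and contribute nothing at the origin. So $\mathrm ET(j)-\mathrm ET(0)\le-\delta|j|$ on $I_i$, and (A.2) applies. By Lemma A.1, $\mathrm EN_2\le n^{1-4a/49+o(1)}$. Hence $N_2\le n^{1-4a/49+\eta}$ with probability $1-O(n^{-\eta/2})$.

Next we claim that, with overwhelming probability,
$$N_1\ge n^{1-k-\eta}\quad\text{for some }k<\min(1,4a/49)\text{ not depending on }\eta. \tag{A.7}$$

If $a<16$, then $a<c/2$, and we use the profile $f=m-r/4$ of cost $k=a/16$. On $[-a,a]$ it equals $a/2-|t|/4$. For small $\eta$ this is below $2\sqrt{(1-\eta)a}$, which is the limit of $u/(\delta\ell)$. So a matching window has no reported point in its central interval $I_i$.

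If $a\ge16$, we use the profile of Lemma A.5. For a central jump $+\delta$, the adjacent jumps are at least as large, so $|j|<\min(h,L/2)$ for $j\in K_i$. By (P), a matching window has no reported point in $K_i$.

In both cases Lemma A.3 yields (A.7). For small $\eta$ and large $n$, the three bounds give $N_1>N_0+N_2$. The claim follows from (A.6). ∎

**Proof of the lower bounds in Theorems 1 and 2.** For $h\ge3L$, reported points are at least $3L$ apart. Thus $\hat J\le n/(3L)+1<J$ for large $n$.

For $h<3L$, let $B_h$ be the event that some $\lambda$ gives both $\hat J\ge J$ and $\hat\tau_1>n/4$. Let $h_n$ maximize $\mathbf P(B_h)$ over this range. Any subsequence has a further subsequence along which $h_n/\ell$ converges. Along it, Lemma A.4 excludes $\lambda<u/h$, and Lemma A.6 excludes $\lambda\ge u/h$. So $\mathbf P(B_{h_n})=O(n^{-\eta/2})$ there, for some $\eta>0$. Since $L=n^{o(1)}$, we conclude that
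$$\sum_{h<3L}\mathbf P(B_h)\le3L\,\mathbf P(B_{h_n})\to0.$$
When $h<3L$, the inequality $\hat\tau_1\le n/4$ is incompatible with $\mathcal C$ for large $n$. This proves Theorem 1(b).

The classes $\Theta(L,\delta,\rho)$ grow as $L$ decreases or $\rho$ increases, and $c^*(\rho)\to44$ as $\rho\to\infty$. Failure therefore extends to $c\le32$, and to $\rho=\infty$ with $c<44$. This proves the last assertion of Theorem 1.

In Theorem 2, $h\lambda=\delta h/2\ge u$ for large $n$, because $a=c/2>16$. Lemma A.6 gives $\mathbf P(\hat J<J)\to1$. ∎

### A.4. The remaining proofs

**Lemma A.7.** *Let $h\le L$ and $h'\ge2$. Suppose that the only jumps in $(-2L,2L)$ are $H,\delta,H$ at $-L,0,L$, and that $H>2\delta h+2\max_j|Z(j)|$. Then every $h'$-local maximizer $t\in(-h,h)$ satisfies $|t|\le L-h-h'+1$.*

*Proof.* By symmetry, suppose $0\le t<h$ and $t>L-h-h'+1$. The point $t'=\min(t+h'-1,L)$ exceeds both $t$ and $L-h$. On $[0,L]$, $T(j)$ differs from $H(j-L+h)_+$ by less than $H/2$. Hence $T(t')>|T(t)|$, so $t$ is not a local maximizer. ∎

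**Proof of Theorem 3(b).** In the second half of the sequence, place $\lfloor n^\beta/(100L)\rfloor$ windows of each of two types, all disjoint. An *isolated* window has one jump $\delta$ at its center. A *flanked* window has jumps $n\delta,\delta,n\delta$ at $-L,0,L$. There are no other jumps, so the signal belongs to $\Theta_\beta$. Since $\delta=n^{o(1)}$, the condition on $H=n\delta$ in Lemma A.7 holds with overwhelming probability.

Radii above $n$ are equivalent, so there are at most $n^2$ pairs $(h,h')$ to consider. As in the previous proof, we take the worst pair violating (3.2) and pass to a subsequence. We may then assume $h/\ell\to a\in[0,c]$ and $h'/\ell\to b\in[0,\infty]$, where
$$a<a_\beta,\qquad\text{or}\quad b<12\beta,\qquad\text{or}\quad\Delta:=c-a-b<12\beta.$$
It suffices to show that, with overwhelming probability, $\mathcal C$ fails for every $\lambda$.

*Case 1: $\Delta<0$.* Then $b>0$. By Lemma A.7, the central interval of a flanked window contains no local maximizer. In the remaining cases we assume $\Delta\ge0$, so $h'\le2L$ for large $n$.

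*Case 2: $a<a_\beta$.* Choose $\eta<1-a/a_\beta$. By Lemma A.4, $\mathcal C$ requires $h\lambda\ge u$. In the isolated windows take $g=-\mu w_0$ with $\mu=\delta\sqrt{\beta/a_\beta}$. Its cost is $\beta a/a_\beta<\beta$. For $|j|\le h$, the quantity $\mathrm ET(j)+\langle g,w_j\rangle$ is linear in $|j|$, running from $\delta h/(1+\sqrt\beta)$ down to $\mu h$. By (A.3), a matching window has
$$\max_{|j|\le h}|T(j)|\le2\sqrt{h\log n}\,\big\{\sqrt{a/a_\beta}+o(1)\big\}<u.$$
Its change point is missed.

*Case 3: $a\ge a_\beta$ and $b<12\beta$.* Choose $b<x<12\beta$, and note that $x<3a/4$. In the isolated windows, $m(t)=(a-|t|)_+$. Consider
$$f(t)=m(t)+\tfrac16\phi(t)+\epsilon\{r(t)+r(t-x)-2r(t-x/2)\}.$$
For $\epsilon=0$, this function is positive on $[-a,a]$ and equals $a-x/2$ on $[0,x]$. It has slope at least $1/3$ on $[-a,0]$ and slope $-1$ on $[x,a]$. Outside $[-a,a]$ its modulus is at most $x/2$. The term in braces vanishes at $0$ and $x$, and is negative between them.

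For small $\epsilon>0$, the cost is $x/12+O(\epsilon)<\beta$, and $|f|$ attains its maximum $a-x/2$ only at $0$ and $x$. Since $x>b$, a matching window has two $h'$-local maximizers in $(-h,h)$, one near $0$ and one near $x\ell$. Both have height $(a-x/2+o(1))\delta\ell$. No other change point is within $2h$ of the center, so $\mathcal C$ requires
$$h\lambda\ge(a-x/2-o(1))\delta\ell.$$
On the other hand, the profile $m-\frac{x}{3a}r$ costs $x^2/(9a)<x/12<\beta$. Its modulus on $[-a,a]$ is at most $a-2x/3$. An isolated window with this second profile therefore has its change point missed.

*Case 4: $a\ge a_\beta$, $b\ge12\beta$ and $0\le\Delta<12\beta$.* Choose $\Delta<x<12\beta$. Then $x<a$ and $x<b\le c-a$. In a flanked window, the large jumps therefore do not contribute to the profile on $[-x,x]$. Take $f=m+\alpha\phi$ with $\alpha$ slightly above $1/6$, so that the cost $3\alpha^2x$ is below $\beta$. This profile is positive and strictly increasing on $[-x,x]$.

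By (P), a matching window has no local maximizer $j$ with $j/\ell$ near $[-\Delta,\Delta]$. Lemma A.7 excludes the rest of $(-h,h)$. The central change point is missed. ∎

**Proof of Corollary 1.** By Theorem 3(b), coverage requires $L\ge h+h'+(12\beta-o(1))\ell$, together with $h\ge(a_\beta-o(1))\ell$ and $h'\ge(12\beta-o(1))\ell$. This gives the three lower bounds. For the upper bounds, apply Theorem 3(a) with small $\xi>0$ and $h=\lceil(a_\beta+\xi)\ell\rceil$. Take $h'$ equal to $h$, $2h$ and $\lceil(12\beta+\xi)\ell\rceil$, respectively. In the third case $2h\le L$ holds for large $n$, because $a_\beta\le24\beta$ when $\beta\ge1/2$. ∎

**Proof of Proposition 1.** Choose $H$ so large that $H>2\delta h+2\sum_j|\varepsilon_j|$ with probability tending to one. Lemma A.7 is deterministic, and it shows that $\mathcal C$ then requires a local maximizer $t$ with $|t-2L|\le1$.

Fix $k\ge1$. If $t$ is a local maximizer and $h>k$, the differences $T(t+j)-T(t)$ for $1\le j\le k$ are all nonpositive or all nonnegative. For each of the three possible values of $t$, these differences converge in law as $\delta\to0$. The limit consists of the first $k$ positions of a random walk with symmetric continuous steps. Such a walk keeps one sign for $k$ steps with probability tending to zero as $k\to\infty$. Letting $n\to\infty$ and then $k\to\infty$ completes the proof. ∎

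**Proof of Proposition 2.** On $\mathcal E$, the first exceedance lies in $(\tau_1-h,\tau_1]$. Suppose that $\tilde\tau_i\in(\tau_i-h,\tau_i]$. The search resumes at $\tilde\tau_i+2h$, which is beyond $I_i$. If $i<J$, this position is at most $\tau_{i+1}$, so the next exceedance lies in $(\tau_{i+1}-h,\tau_{i+1}]$. If $i=J$, no exceedance remains.

For the probability bound, $\mathcal E$ holds whenever $\max_j|Z(j)|<h\delta/2$. Each $Z(j)$ has variance $2h=L$, and a union bound finishes the proof. ∎
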